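\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathbf{D}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[An elementary proof of the Kalman condition]{An elementary proof of the Kalman condition for null controllability of coupled degenerate systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ait Benhassi, Fadili and Maniar characterized by a Kalman condition the null controllability of $n$ weakly or strongly degenerate parabolic equations on an interval, with $m$ interior controls, constant coupling and control matrices, and a constant diagonalizable diffusion matrix with positive eigenvalues. We give a short proof of their theorem which uses no Carleman estimate, no complex analysis and no controllability result for the scalar equation. The main step is a spectral inequality for the degenerate operator, obtained from Gronwall's lemma and one integration by parts.
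\end{abstract}

\maketitle

\section{Introduction and Main result}

This paper concerns the control system
\begin{equation}\label{syst}
\begin{cases}
\partial_tY=(\D\M+A)Y+Bv\mathbf{1}_\omega & \text{in } (0,T)\times(0,1),\\
\mathbf{C}Y=0 & \text{on } (0,T)\times\{0,1\},\\
Y(0)=Y_0 & \text{in } (0,1).
\end{cases}
\end{equation}
The state $Y$ takes values in $\R^n$. The control $v$ takes values in $\R^m$ and acts on a nonempty open set $\omega\subset(0,1)$. The matrices $\D,A\in\R^{n\times n}$ and $B\in\R^{n\times m}$ are constant, and
\begin{equation}\label{diag}
\D=P^{-1}\operatorname{diag}(d_1,\dots,d_n)P,\qquad d:=\min_i d_i>0,
\end{equation}
for some real invertible matrix $P$. The operator $\M y=(ay')'$ acts on each component, a prime denoting the derivative in $x$. Its coefficient satisfies $a(0)=0$, together with $a>0$ and $xa'\leqslant Ka$ on $(0,1]$, in one of two regimes:
\begin{itemize}
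\item[(WD)] $a\in C([0,1])\cap C^1((0,1])$ and $0\leqslant K<1$; then $\mathbf{C}Y=0$ means $Y|_{x=0}=Y|_{x=1}=0$;
\item[(SD)] $a\in C^1([0,1])$ and $1\leqslant K<2$; then $\mathbf{C}Y=0$ means $(aY')|_{x=0}=Y|_{x=1}=0$.
\end{itemize}
In both regimes $x^{-K}a(x)$ is nonincreasing, whence
\begin{equation}\label{lower}
a(x)\geqslant a(1)x^K\qquad(0<x\leqslant1).
\end{equation}
The system is \emph{null controllable at time $T$} if for every $Y_0\in L^2(0,1)^n$ some $v\in L^2((0,T)\times(0,1))^m$ gives $Y(T)=0$.

For one uniformly parabolic equation, the basic results are those of Lebeau and Robbiano \cite{LR} and of Fursikov and Imanuvilov \cite{FI}. The Kalman condition for uniformly parabolic systems is due to Ammar-Khodja, Benabdallah, Dupaix and Gonz\'alez-Burgos \cite{ABDG}. In the degenerate setting, one equation is treated in \cite{ACF,CMV}, two equations in \cite{CdT,AAHM}, and cascade systems and scalar diffusion matrices in \cite{FM}. Ait Benhassi, Fadili and Maniar \cite{AFM} obtained the Kalman condition for \eqref{syst}. Their proof passes through a chain of degenerate Carleman estimates, ending with one for a scalar equation of order $2n$ in space.

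For the Laplacian, Lissy and Zuazua \cite{LiZ} found a shorter route; see also \cite{LBdT,CLB}. It combines the observability of each Fourier mode with a spectral inequality \cite{LR,LeZ}, that is, a bound for finite sums of eigenfunctions by their restrictions to $\omega$. The analytic difficulty then lies in that inequality. For $a(x)=x^\alpha$ it was proved with Carleman techniques by Buffe and Phung \cite{BP} and, in optimal form, by Buffe, Phung and Slimani \cite{BPS}. Liu and Wu \cite{LW} use a Carleman estimate for power degeneracies in higher dimension. For measurable nondegenerate coefficients on an interval, Alessandrini and Escauriaza \cite{AE} use quasiconformal mappings.

We follow the scheme of \cite{LiZ}. Our contribution is a one-page proof of a sufficient spectral inequality, valid for every $a$ satisfying (WD) or (SD) (Theorem \ref{thm:spectral}). It stays on the interval and needs neither an elliptic extension nor eigenvalue asymptotics. The other steps of the scheme are also proved here, in short forms.

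To state the result, let $H^1_a$ be the Hilbert space of those $u\in L^2(0,1)$, locally absolutely continuous on $(0,1]$, for which $\sqrt a\,u'\in L^2(0,1)$ and $u(1)=0$. In case (WD) we also require $u$ to be absolutely continuous on $[0,1]$ with $u(0)=0$. The domain of $\M$ is
\[
H^2_a=\{u\in H^1_a:\ au'\in H^1(0,1)\}.
\]
With $L=\D\M+A$, the Kalman operator is
\[
\K=[L^{n-1}B\,|\cdots|\,LB\,|\,B]:\ D(\K)\subset L^2(0,1)^{nm}\longrightarrow L^2(0,1)^n,
\]
taken on its maximal domain; see \eqref{Kdef}. We write the adjoint system with time reversed:
\begin{equation}\label{adj}
\partial_t\varphi=(\D^*\M+A^*)\varphi,\qquad \mathbf{C}\varphi=0,\qquad\varphi(0)=\varphi_0\in L^2(0,1)^n.
\end{equation}
Let $\|\cdot\|$ and $\|\cdot\|_\omega$ be the $L^2$ norms on $(0,1)$ and on $\omega$. By the usual Hilbert space duality \cite[Theorem 2.44]{Coron}, system \eqref{syst} is null controllable at time $T$ if and only if there is a constant $C$ such that all solutions of \eqref{adj} satisfy
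\begin{equation}\label{obs}
\|\varphi(T)\|^2\leqslant C\int_0^T\|B^*\varphi(t)\|_\omega^2\,dt.
\end{equation}

\begin{theorem}[{\cite[Theorem 1.1]{AFM}}]\label{thm:main}
Assume \textup{(WD)} or \textup{(SD)}, and \eqref{diag}. If
\begin{equation}\label{kalman}
\Ker\K^*=\{0\},
\end{equation}
then \eqref{syst} is null controllable at every time $T>0$. If \eqref{kalman} fails, then \eqref{syst} is not null controllable at any time $T>0$.
\end{theorem}

In case (SD), the paper \cite{AFM} also assumes that $a(x)/x^\theta$ is nondecreasing near $0$ for a suitable $\theta$. We do not need this assumption.

Section \ref{sec:alg} splits the system into modes and estimates each of them. Section \ref{sec:spec} proves the spectral inequality, and Section \ref{sec:null} deduces Theorem \ref{thm:main}. The letters $c,C$ stand for positive constants depending only on $a,K,\omega,\D,A,B$ and $T$. We write $|\cdot|$ for Euclidean norms and the associated matrix norms.

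\section{Spectrum of $\M$ and algebraic tools}\label{sec:alg}

We first recall the standard properties of $\M$ (see \cite{CMP,ACF}). One has
\begin{equation}\label{form}
-\int_0^1(\M u)g\,dx=\int_0^1au'g'\,dx\qquad(u\in H^2_a,\ g\in H^1_a).
\end{equation}
Only the boundary term at $0$ in case (SD) needs a comment. There $a\leqslant Cx$ and $(au')^2/a$ is integrable, so $(au')(0)=0$ and $au'=O(\sqrt x)$. The term then vanishes because $\liminf_{x\to0}\sqrt x\,|g(x)|=0$ for $g\in L^2(0,1)$. Thus $-\M$ is the self-adjoint operator associated with the closed positive form $\int au'g'$ on $H^1_a$.

For $u\in H^1_a$, inequality \eqref{lower} gives $u(x)^2\leqslant2\int_x^1|uu'|\leqslant Cx^{-K/2}\|u\|\,\|\sqrt a\,u'\|$. Since $K<2$,
\begin{equation}\label{layer}
\int_0^\delta u^2\,dx\leqslant C\delta^{1-K/2}\|u\|\,\|\sqrt a\,u'\|\qquad(0<\delta<1).
\end{equation}
Together with Rellich's theorem on $(\delta,1)$, this shows that $H^1_a$ embeds compactly in $L^2(0,1)$. Hence $L^2(0,1)$ has a real orthonormal basis $(\Phi_p)_{p\geqslant1}$ with
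\[
-\M\Phi_p=\lambda_p\Phi_p,\qquad 0<\lambda_p\to\infty.
\]
By this equation, $\Phi_p$ and $a\Phi_p'$ belong to $C^1((0,1])$.

Put $L_p=-\lambda_p\D+A$. If $\dot z=L_pz$, then $\frac{d}{dt}|Pz|^2\leqslant2(|PAP^{-1}|-d\lambda_p)|Pz|^2$ by \eqref{diag}. Therefore
\begin{equation}\label{decay}
|e^{tL_p^*}|=|e^{tL_p}|\leqslant Ce^{-d\lambda_pt}\qquad(0\leqslant t\leqslant T,\ p\geqslant1).
\end{equation}
In particular \eqref{syst} and \eqref{adj} are governed by mutually adjoint $C_0$-semigroups. The solution of \eqref{adj} with $\varphi_0=\sum_pz_p\Phi_p$, $z_p\in\R^n$, is $\varphi(t)=\sum_p(e^{tL_p^*}z_p)\Phi_p$.

As in \cite{ABDG,AFM}, the Kalman operator acts mode by mode:
\begin{equation}\label{Kdef}
\K\Big(\sum_pu_p\Phi_p\Big)=\sum_p(\K_pu_p)\Phi_p,\qquad \K_p=[L_p^{n-1}B\,|\cdots|\,L_pB\,|\,B],
\end{equation}
its domain being defined by $\sum_p|\K_pu_p|^2<\infty$. A function $\sum_pz_p\Phi_p$ is orthogonal to the range of $\K$ exactly when $\K_p^*z_p=0$ for every $p$. Consequently
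\begin{equation}\label{rank}
\Ker\K^*=\{0\}\quad\Longleftrightarrow\quad\rank\K_p=n\ \text{ for every }p\geqslant1.
\end{equation}

Under this condition each mode is observable at polynomial cost. Estimates of this kind appear in \cite[Lemma 3.1]{LiZ} and \cite[Proposition 3.4]{CLB}. The determinant bound below comes from \cite{ABDG}, and Taylor's formula with equivalence of norms is used in \cite{CLB}. Our proof is brief because we let the observation time be a large negative power of the frequency.

\begin{proposition}\label{prop:mode}
Assume \eqref{kalman}. There is $r=r(n)>0$ such that, for all sufficiently large $\Lambda$ and $h=\Lambda^{-n^2-1}$,
\[
|z|^2\leqslant\Lambda^r\int_0^h|B^*e^{tL_p^*}z|^2\,dt\qquad\text{whenever }z\in\R^n\text{ and }\lambda_p\leqslant\Lambda.
\]
\end{proposition}

\begin{proof}
The numbers $\det(\K_p\K_p^*)$ are positive by \eqref{rank}, and they are the values of one polynomial at the points $\lambda_p\to\infty$. Hence they are bounded below by some $c>0$. For $\lambda_p\leqslant\Lambda$ we have $|L_p|\leqslant C\Lambda$, so each eigenvalue of $\K_p\K_p^*$ is at most $C\Lambda^{2(n-1)}$. The smallest one is then at least $c\Lambda^{-2(n-1)^2}$, that is,
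\[
|\K_p^*z|\geqslant c\Lambda^{-(n-1)^2}|z|.
\]
Since $h\Lambda\leqslant1$, we have, uniformly for $0\leqslant s\leqslant1$,
\[
B^*e^{hsL_p^*}z=\sum_{j=0}^{n-1}\frac{(hs)^j}{j!}B^*(L_p^*)^jz+O\big((h\Lambda)^n|z|\big).
\]
All norms on the $\R^m$-valued polynomials in $s$ of degree less than $n$ are equivalent. So the norm of the sum in $L^2(0,1)$ is at least $ch^{n-1}|\K_p^*z|$. As $h\Lambda^n=\Lambda^{-(n-1)^2-n}$, it follows that
\[
\Big(\frac1h\int_0^h|B^*e^{tL_p^*}z|^2\,dt\Big)^{1/2}\geqslant h^{n-1}\Lambda^{-(n-1)^2}\big(c-C\Lambda^{-n}\big)|z|.
\]
For large $\Lambda$ the last bracket exceeds $c/2$, which gives the result.
\end{proof}

\section{Spectral inequality}\label{sec:spec}

Let $f$ be a finite sum of eigenfunctions. We bound $f$ on $(0,1)$ by all its successive derivatives inside $\omega$, and then bound these derivatives by $\|f\|_\omega$ up to a small error. The first step resembles the sidewise energy estimate for one-dimensional waves \cite{Z} and the flatness method \cite{MRR,Mo}, where $x$ also serves as the evolution variable. The second is an interpolation argument of Landau--Kolmogorov type. The use of Bernstein bounds on all derivatives is familiar from Kovrijkine's work \cite{Ko} on band-limited functions.

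\subsection{A lemma on sequences}

\begin{lemma}\label{lem:seq}
Let $b_0,b_1,\dots$ be nonnegative numbers such that
\begin{equation}\label{convex}
b_j^2\leqslant b_{j-1}(b_{j+1}+jb_j)\qquad(j\geqslant1).
\end{equation}
Then $b_j\leqslant\max(k^{2k}b_0,\,b_k)$ for all $k\geqslant1$ and $0\leqslant j\leqslant k$.
\end{lemma}

\begin{proof}
For $\rho>0$, inequality \eqref{convex} shows that
\begin{equation}\label{ratio}
b_i>\rho\,b_{i-1}\quad\Longrightarrow\quad b_{i+1}>(\rho-i)\,b_i.
\end{equation}
If $b_i\leqslant k^2b_{i-1}$ for all $1\leqslant i\leqslant j$, then $b_j\leqslant k^{2k}b_0$. Otherwise $b_i>k^2b_{i-1}$ for some $i\leqslant j$. Since $k^2-(1+\dots+(k-1))\geqslant1$, repeated use of \eqref{ratio} gives $b_i\leqslant b_{i+1}\leqslant\dots\leqslant b_k$. In particular $b_j\leqslant b_k$.
\end{proof}

\subsection{Estimate for sums of eigenfunctions}

\begin{theorem}\label{thm:spectral}
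Assume \textup{(WD)} or \textup{(SD)}. There is $C>0$ such that, for all sufficiently large $\Lambda$ and every $f=\sum_{\lambda_p\leqslant\Lambda}c_p\Phi_p$ with $c_p\in\R$,
\begin{equation}\label{spectral}
\|f\|^2\leqslant e^{C\sqrt\Lambda\log\Lambda}\,\|f\|_\omega^2.
\end{equation}
\end{theorem}

\begin{proof}
Put $\mu=2\sqrt\Lambda$ and define the normalized derivatives
\[
f_{2i}=\mu^{-2i}\M^if,\qquad f_{2i+1}=\mu^{-1}\sqrt a\,f_{2i}'\qquad(i\geqslant0).
\]
The functions $f_{2i}$ and $\sqrt a\,f_{2i+1}$ are $C^1$ on $(0,1]$, and
\begin{equation}\label{chain}
\sqrt a\,f_{2i}'=\mu f_{2i+1},\qquad(\sqrt a\,f_{2i+1})'=\mu f_{2i+2}.
\end{equation}
By \eqref{form}, for even and odd $j$ alike,
\begin{equation}\label{bernstein}
\|f_j\|^2=\sum_{\lambda_p\leqslant\Lambda}(\lambda_p/\mu^2)^jc_p^2\leqslant4^{-j}\|f\|^2.
\end{equation}
Fix a nonempty open interval $\omega'\Subset\omega$ and $\chi\in C^1_c(\omega)$ with $0\leqslant\chi\leqslant1$ and $\chi=1$ on $\omega'$. Set
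\[
b_0=\|f\|_\omega,\qquad b_j=\|\chi^jf_j\|_\omega\quad(j\geqslant1).
\]

\smallskip\noindent\textbf{Step 1: Gronwall's lemma.}
For $0<x\leqslant1$, let
\[
E=\sum_{i\geqslant0}(U_i^2+V_i^2),\qquad U_i=x^{K/2}f_{2i},\qquad V_i=\sqrt a\,f_{2i+1}.
\]
The series can be differentiated term by term, because $U_i$ and $V_i$ are combinations of finitely many fixed functions in $C^1((0,1])$ with coefficients $O(4^{-i})$. By \eqref{chain},
\[
U_i'=\frac K{2x}\,U_i+\mu\,\frac{x^{K/2}}{a}\,V_i,\qquad V_i'=\mu x^{-K/2}\,U_{i+1}.
\]
In view of \eqref{lower}, this gives
\[
|E'|\leqslant\Big(\frac Kx+C\mu x^{-K/2}\Big)E.
\]
Take $\delta=e^{-\mu}$. As $K<2$, the bracket has integral at most $C\mu$ over $[\delta,1]$. Hence $E(x)\leqslant e^{C\mu}E(y)$ for all $x,y\in[\delta,1]$.

For large $\mu$ we have $\omega'\subset[\delta,1]$ and, by \eqref{layer} and \eqref{bernstein},
\[
\int_0^\delta f^2\,dx\leqslant C\mu\,\delta^{1-K/2}\|f\|^2\leqslant\tfrac12\|f\|^2.
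\]
Therefore $\|f\|^2\leqslant2\delta^{-K}\int_\delta^1E\,dx\leqslant e^{C\mu}E(y)$ for every $y\in\omega'$. Averaging over $\omega'$, we obtain a constant $C_1\geqslant1$, independent of $f$ and $\mu$, such that
\begin{equation}\label{step1}
\|f\|^2\leqslant e^{C_1\mu}\sum_{j\geqslant0}b_j^2.
\end{equation}

\smallskip\noindent\textbf{Step 2: integration by parts.}
For $j\geqslant1$ of either parity, \eqref{chain} yields
\[
(\sqrt a\,f_{j-1}f_j)'=\mu\,(f_j^2+f_{j-1}f_{j+1}).
\]
Multiply by $\chi^{2j}$ and integrate:
\[
b_j^2=-\int_\omega(\chi^{j-1}f_{j-1})(\chi^{j+1}f_{j+1})\,dx-\frac{2j}\mu\int_\omega\sqrt a\,\chi'\,(\chi^{j-1}f_{j-1})(\chi^jf_j)\,dx.
\]
By the Cauchy--Schwarz inequality, \eqref{convex} holds as soon as $\mu\geqslant2\max|\sqrt a\,\chi'|$.

\smallskip\noindent\textbf{Step 3: absorption.}
Let $k=\lceil C_1\mu\rceil$. By \eqref{bernstein} we have $b_j^2\leqslant4^{-j}\|f\|^2$ for all $j$. For $j\leqslant k$, Lemma \ref{lem:seq} then gives $b_j^2\leqslant k^{4k}b_0^2+4^{-k}\|f\|^2$. Using the latter bound for $j\leqslant k$ and the former for $j>k$ in \eqref{step1}, we get
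\[
\|f\|^2\leqslant(k+1)e^kk^{4k}\|f\|_\omega^2+(k+2)(e/4)^k\|f\|^2.
\]
For large $\Lambda$ the last coefficient is at most $1/2$. Since $k\leqslant C\sqrt\Lambda$, this proves \eqref{spectral}.
\end{proof}

\begin{remark}
For $a(x)=x^\alpha$, $0<\alpha<2$, the logarithm in \eqref{spectral} can be removed \cite{BPS}. This loss does not affect the proof of null controllability.
\end{remark}

\section{Null controllability of system \eqref{syst}}\label{sec:null}

We conclude by the Lebeau--Robbiano argument, in the telescoping form due to Miller \cite{Mi}. Fix $T>0$ and put $w(\tau)=\exp(-\tau^{-3})$.

\begin{proposition}\label{prop:step}
Assume \textup{(WD)} or \textup{(SD)}, \eqref{diag} and \eqref{kalman}. There is $\tau_0\in(0,T/4]$ such that every solution of \eqref{adj} satisfies
\begin{equation}\label{tele}
w(2\tau)\|\varphi(2\tau)\|^2-w(\tau)\|\varphi(\tau)\|^2\leqslant\int_{2\tau}^{4\tau}\|B^*\varphi(t)\|_\omega^2\,dt\qquad(0<\tau\leqslant\tau_0).
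\end{equation}
\end{proposition}

\begin{proof}
Let $\tau$ be small and $\Lambda=\tau^{-5}$, so that $h=\Lambda^{-n^2-1}\leqslant\tau$. Write $\varphi=\varphi^\flat+\varphi^\sharp$, where $\varphi^\flat$ collects the modes with $\lambda_p\leqslant\Lambda$. Apply Proposition \ref{prop:mode} to each coefficient of $\varphi^\flat(2\tau)$ and sum over $p$. Then apply Theorem \ref{thm:spectral} to each component of $B^*\varphi^\flat(t)$. This gives
\[
\|\varphi^\flat(2\tau)\|^2\leqslant\Lambda^r\int_{2\tau}^{4\tau}\|B^*\varphi^\flat\|^2\,dt\leqslant N\int_{2\tau}^{4\tau}\|B^*\varphi^\flat\|_\omega^2\,dt,\qquad N=\Lambda^re^{C\sqrt\Lambda\log\Lambda}.
\]
For the other modes, \eqref{decay} gives
\[
\|\varphi^\sharp(t)\|^2\leqslant Ce^{-2d\tau^{-4}}\|\varphi(\tau)\|^2\qquad(2\tau\leqslant t\leqslant4\tau).
\]
Since $B^*\varphi^\flat=B^*\varphi-B^*\varphi^\sharp$, the two estimates imply
\[
\|\varphi(2\tau)\|^2\leqslant2N\int_{2\tau}^{4\tau}\|B^*\varphi\|_\omega^2\,dt+CNe^{-2d\tau^{-4}}\|\varphi(\tau)\|^2.
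\]
As $\tau\to0$ we have $\log N=O(\tau^{-5/2}\log(1/\tau))=o(\tau^{-3})$. So $2Nw(2\tau)\leqslant1$ and $CNe^{-2d\tau^{-4}}\leqslant w(\tau)$ for all small $\tau$. Multiplying the last inequality by $w(2\tau)\leqslant1$ gives \eqref{tele}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Necessity.} If \eqref{kalman} fails, then by \eqref{rank} there are $p$ and $z\neq0$ with $B^*(L_p^*)^jz=0$ for $0\leqslant j<n$. The Cayley--Hamilton theorem extends this to all $j\geqslant0$. The solution $\varphi(t)=(e^{tL_p^*}z)\Phi_p$ of \eqref{adj} then has $B^*\varphi\equiv0$ and $\varphi(T)\neq0$. Thus \eqref{obs} fails for every $T>0$.

\emph{Sufficiency.} Assume \eqref{kalman} and sum \eqref{tele} over $\tau=2^{-i}\tau_0$, $i\geqslant0$. The intervals $(2\tau,4\tau)$ are disjoint and lie in $(0,T)$. The left-hand sides telescope, and $w(\tau)\|\varphi(\tau)\|^2\to0$ as $\tau\to0$. Hence
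\[
w(2\tau_0)\|\varphi(2\tau_0)\|^2\leqslant\int_0^T\|B^*\varphi(t)\|_\omega^2\,dt.
\]
Finally $\|\varphi(T)\|\leqslant C\|\varphi(2\tau_0)\|$ by \eqref{decay}. This proves \eqref{obs}, and hence null controllability at time $T$.
\end{proof}

\end{document}
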